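# Minimax Rates for Few-shot Regression under a Transferred Causal Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

In *mechanism transfer*, labeled data are an invertible function $f$ of independent components, and domains share $f$ but not the component densities. We ask how many target examples are needed to learn the Bayes predictor once $f$ is known. We answer this for every real-analytic mechanism, under squared loss on a box. For $\beta$-Hölder component densities with any $\beta>0$, the minimax excess risk has the exact order
$$n^{-\frac{2\beta+\alpha}{2\beta+1}}(\log n)^{m-1}.$$
Here $\alpha\in(0,1]$ is a real log canonical threshold of the mechanism and $m$ is its multiplicity. For densities that are only bounded above and below, there is a dichotomy. If the features locally determine a nontrivial additive combination of the label-dependent components, no learner is uniformly consistent. Otherwise the rate is $n^{-\alpha}$ up to logarithms. Thus a generic nonlinear mechanism gives a nearly parametric rate without any smoothness, whereas a linear causal model in which the label has a child gives no rate at all.

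## 1 Introduction

The value of a transfer assumption is measured by the target data that it saves. Teshima, Sato and Sugiyama (2020) proposed the assumption that every domain generates its labeled data as $(X,Y)=f(S)$. The invertible *mechanism* $f$ is shared, and $S$ is a vector of independent components (ICs) whose distributions may change freely. Their method estimates $f$ from the source domains, extracts the target ICs, recombines their coordinates in all possible ways, and trains on the result.

When $f$ is recovered exactly, they show that recombination gives the minimum variance unbiased estimator of the risk of each fixed predictor. They also bound the excess risk over a hypothesis class of limited complexity. These results leave open how hard the prediction problem itself has become. A known mechanism removes the need for a hypothesis class, since the Bayes predictor is then determined by univariate densities. Those densities may be very hard to estimate, but the predictor sees them only through integrals along the curves $y\mapsto f^{-1}(x,y)$.

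We therefore ask: *for which mechanisms, and at what rate, can the target Bayes predictor be learned?* The answer depends on two properties of these curves. One is how often two points of a curve nearly share a coordinate. The other is whether an additive function of the coordinates is constant along the curves.

**Our contributions.**

1. We give a learner that calibrates each IC distribution to the mechanism before recombining (Section 3).
2. We determine the minimax excess risk up to constants, for every analytic mechanism, every dimension and every positive smoothness (Theorem 1).
3. We characterize the mechanisms under which learning is possible without smoothness, and find their rates up to a factor $(\log n)^\alpha$ (Theorem 2). The criterion is a rank test on $D+1$ recombined points, and it holds generically.

## 2 Problem Setup

This section fixes the model and defines the two invariants that govern it.

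**Notation.** Fix $D\ge2$ and write $[D]=\{1,\dots,D\}$. Put $\mathcal S=[0,1]^D$, $\mathcal X=[0,1]^{D-1}$ and $\mathcal Z=\mathcal X\times[0,1]$. For functions, $\|\cdot\|$ is the norm of $L^2([0,1]^{D-1})$.

For $\beta>0$, let $l=\lceil\beta\rceil-1$. The norm $\|u\|_{C^\beta}$ is the maximum of $\|u\|_\infty,\dots,\|u^{(l)}\|_\infty$ and the $(\beta-l)$-Hölder constant of $u^{(l)}$. For $\beta=0$, let $l=0$ and let $\|u\|_{C^0}$ be the supremum norm of a Borel function, with no continuity required.

Fix $B>1$. Let $\mathcal U_\beta$ be the set of probability densities $u$ on $[0,1]$ with $u\ge1/B$ and $\|u\|_{C^\beta}\le B$. Let $\mathcal Q_\beta$ be the set of products $q=q_1\otimes\dots\otimes q_D$ with $q_d\in\mathcal U_\beta$. Constants in $\lesssim$ and $\asymp$ may depend on $f,D,B,\beta$, and $n$ is taken large.

**Key assumption.** The mechanism $f$ is a known real-analytic diffeomorphism from a neighborhood of $\mathcal S$ onto its image, and $\mathcal Z\subset f(\mathcal S)$. Knowing $f$ is the idealized case of Teshima et al. (2020). We write
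$$\sigma=f^{-1},\qquad J=|\det \mathrm D\sigma|,\qquad v(s)=(\partial_y\sigma)(f(s)).$$
The *active* ICs are those that depend on the label. Their index set $A=\{d:v_d\not\equiv0\}$ is nonempty. For $A'\subset[D]$, put $q_{A'}(s)=\prod_{d\in A'}q_d(s_d)$.

**Basic setup: Learning the Bayes predictor.** We observe $Z_i=f(S_i)$ for $i\in[n]$, where the $S_i$ are i.i.d. from an unknown $q\in\mathcal Q_\beta$. The risk is
$$R_q(g)=\mathbb E\big[(Y-g(X))^2\,\mathbf 1\{(X,Y)\in\mathcal Z\}\big].$$
The indicator has no effect when $f(\mathcal S)=\mathcal Z$. For $j\in\{0,1\}$, define
$$T_jF(x)=\int_0^1y^jJ(x,y)F(\sigma(x,y))\,dy .$$
Inactive ICs are functions of $x$. Hence the minimizer $g_q$ of $R_q$ over all measurable predictors satisfies
$$g_q=\frac{T_1q}{T_0q}=\frac{T_1q_A}{T_0q_A},\qquad R_q(g)-R_q(g_q)=\int T_0q\,(g-g_q)^2\asymp\|g-g_q\|^2. \tag{1}$$
We study
$$\mathfrak M_n(f,\beta)=\inf_{\hat g}\sup_{q\in\mathcal Q_\beta}\mathbb E\,[R_q(\hat g)-R_q(g_q)],$$
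where the infimum is over all learners, possibly randomized.

**Collisions.** For $d\in A$, let
$$\rho_d(h)=\operatorname{vol}\{(x,y,y')\in[0,1]^{D+1}:|\sigma_d(x,y)-\sigma_d(x,y')|\le h\},\qquad \rho=\max_{d\in A}\rho_d .$$
This is the probability that two random labels attached to the same features give nearly the same IC. By Fact 1 in Appendix A,
$$\rho(h)\asymp h^{\alpha}(\log(1/h))^{m-1}\qquad(h\to0) \tag{2}$$
for a rational $\alpha>0$ and an integer $m\ge1$. We call $\alpha$ the *collision exponent*. It is the smallest real log canonical threshold of the functions $\sigma_d(x,y)-\sigma_d(x,y')$, $d\in A$. Since $\sigma$ is Lipschitz, $\rho(h)\gtrsim h$ and $\alpha\le1$.

**Resonance.** We call $f$ *resonant* if there are an open box $U=\prod_dU_d\subset\mathcal S$ and analytic functions $\phi_d:U_d\to\mathbb R$ for $d\in A$, not all constant, such that
$$\sum_{d\in A}\phi_d'(s_d)\,v_d(s)=0\qquad(s\in U). \tag{3}$$
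Equivalently, $\sum_{d\in A}\phi_d(S_d)$ is locally a function of $X$ alone.

**Example: Structural equation models.** In an acyclic model with invertible equations, each noise term is a function of its variable and that variable's parents. The active ICs are therefore the noises of $Y$ and its children. If $Y$ has no children, then $|A|=1$ and $f$ is not resonant. If $f$ is linear, then $v$ is constant, so $f$ is resonant whenever $Y$ has a child.

## 3 Proposed Method: Calibrated Recombination

The method replaces each empirical IC distribution by a bounded density that acts in nearly the same way on all the integrals $T_j$. It then recombines these densities and corrects the first-order error.

Set $1/h=\lfloor n^{1/(2\beta+1)}\rfloor$ if $\beta>0$, and $1/h=\lfloor n/\log n\rfloor$ if $\beta=0$. Let $N=n^{\lceil1/\gamma\rceil}$, where $\gamma>0$ is the constant of Lemma 3. Let $\mathcal H$ be the space of step functions on the grid of mesh $1/N$ in $[0,1]^{D-1}$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$.

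### 3.1 Step 1: Extract the ICs and split the curves

Compute $S_i=\sigma(Z_i)$. For $d\in A$, let $\hat\mu_d$ be the empirical measure of the $d$-th coordinates. Let $\tilde q_d$ be the projection density estimator onto piecewise polynomials of degree at most $l$ on bins of length $h$.

Define the *steep set* $\Gamma_d$ by
$$\omega_d(x,y)=\big|\{y'\in[0,1]:|\sigma_d(x,y')-\sigma_d(x,y)|\le h\}\big|,$$
$$\Gamma_d=\{(x,y)\in\mathcal Z:|\partial_y\sigma_d(x,y)|\,\omega_d(x,y)\ge h\}.$$
Let $G$ be a function of the other $D-1$ ICs, $\nu$ a signed measure on $[0,1]$, and $u$ a function on $[0,1]$. Suppressing $j,d$ in the notation $M_t$, put
$$M_tG(x)=\sum_{\substack{y:\ (x,y)\in\Gamma_d\\ \sigma_d(x,y)=t}}\frac{y^jJ\,G(\sigma_{-d})}{|\partial_y\sigma_d|},\qquad T^{\rm s}_{j,d}(\nu,G)=\int M_tG\,\nu(dt),$$
$$T^{\rm f}_{j,d}(u,G)(x)=\int_0^1\mathbf 1\{(x,y)\notin\Gamma_d\}\,y^jJ\,u(\sigma_d)\,G(\sigma_{-d})\,dy .$$
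We identify a function $u$ with the measure $u(t)\,dt$. The substitution $t=\sigma_d(x,y)$ splits $T_j$ into a steep part and a flat part:
$$T_j(u\otimes G)=T^{\rm s}_{j,d}(u,G)+T^{\rm f}_{j,d}(u,G). \tag{4}$$

### 3.2 Step 2: Calibrate each IC distribution

Define the seminorm
$$[\nu]_d=\max_{j\in\{0,1\}}\ \sup_{G\in\mathcal H,\ |G|\le1}\|\Pi T^{\rm s}_{j,d}(\nu,G)\| .$$
Fix a sequence in $\mathcal U_\beta$ that is dense in the supremum norm if $\beta>0$, and dense in $L^1$ if $\beta=0$. Let $\hat q_d$ be its first element that comes within $1/n$ of the infimum, over the sequence, of
$$\|u-\tilde q_d\|_\infty+\rho(h)^{-1/2}[u-\hat\mu_d]_d . \tag{5}$$

### 3.3 Step 3: Recombine and correct

Set
$$\hat T_j=\sum_{d\in A}\Big(T^{\rm s}_{j,d}(\hat\mu_d,\hat q_{A\setminus d})+T^{\rm f}_{j,d}(\tilde q_d,\hat q_{A\setminus d})\Big)-(|A|-1)\,T_j\hat q_A . \tag{6}$$
The output $\hat g$ is $\hat T_1/\hat T_0$ clipped to $[0,1]$, with value $0$ where $\hat T_0=0$.

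## 4 Theoretical Insights

We state one theorem for smooth ICs and one for rough ICs. The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

### 4.1 Exact minimax rate: Smooth components

**Theorem 1 (Minimax rate).** *For every mechanism satisfying the key assumption and every $\beta>0$,*
$$\mathfrak M_n(f,\beta)\asymp n^{-\frac{2\beta+\alpha}{2\beta+1}}(\log n)^{m-1}.$$
*The method of Section 3 attains this rate.*

The rate equals $h^{2\beta}\rho(h)$, up to constants, at $h=n^{-1/(2\beta+1)}$. The first factor is the squared error of univariate density estimation. The second is the fraction of that error which survives integration along the curves. If $\partial_y\sigma_d$ has no zero on $\mathcal Z$ for any $d\in A$, then $\rho(h)\asymp h$ and the rate is $1/n$, however small $\beta$ is.

### 4.2 Learnability dichotomy: Rough components

For $\beta=0$, the densities themselves cannot be estimated uniformly consistently in $L^1$. Theorem 1 suggests that the predictor might nevertheless be learnable at rate $n^{-\alpha}$. Resonance decides whether it is.

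**Theorem 2 (Dichotomy).** *Let $f$ satisfy the key assumption.*

1. *If $f$ is resonant, then $\inf_n\mathfrak M_n(f,0)>0$.*
2. *If $f$ is not resonant, then*
$$n^{-\alpha}(\log n)^{m-1}\lesssim\mathfrak M_n(f,0)\lesssim n^{-\alpha}(\log n)^{m-1+\alpha},$$
*and the method of Section 3 attains the upper bound.*

Under resonance, fast oscillations of the IC densities can cancel one another's phases along every curve. They then change the predictor while remaining undetectable from any given number of examples. Theorem 2 shows that this is the only obstruction.

Resonance can be tested by recombining the coordinates of $D+1$ points. For $\mathbf t=(t_{d,i})_{d\in[D],\,0\le i\le D}$, define a matrix $H(\mathbf t)$ acting on $\xi=(\xi_{d,i})_{d\in A,\,0\le i\le D}$ by
$$(H(\mathbf t)\xi)_{\mathbf i}=\sum_{d\in A}v_d(t_{1,i_1},\dots,t_{D,i_D})\,\xi_{d,i_d},\qquad\mathbf i\in\{0,\dots,D\}^D .$$

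**Proposition 1 (Rank test).** *The following are equivalent:*

- *(i) $f$ is resonant.*
- *(ii) $\det(H^\top H)\equiv0$.*
- *(iii) Every nonempty open subset of $\mathcal S$ contains a box on which (3) has a nonconstant solution.*

**Corollary 1 (Generic mechanisms).** *Give the mechanisms with $\mathcal Z\subset f((0,1)^D)$ the $C^2(\mathcal S)$ topology. For every $f$ in an open dense subset and every $\beta\ge0$,*
$$n^{-1}\lesssim\mathfrak M_n(f,\beta)\lesssim n^{-1}\log^2n .$$

Both statements are proved in Appendix D.

## 5 Related Work and Discussion

We first compare our guarantees with earlier ones, then credit the proof ideas and discuss the assumptions.

### 5.1 Existing guarantees

**(1) Mechanism transfer.** The bound of Teshima et al. (2020) assumes Lipschitz IC densities, competes with a restricted hypothesis class, and contains a term of order $n^{-1/2}$. It allows general losses and an inexact mechanism, which we do not treat. For Lipschitz densities, Theorem 1 gives the exponent $(2+\alpha)/3>2/3$ against all predictors. Kostin et al. (2026) study finite-sample gains from causal invariance in linear regression.

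**(2) Structured density estimation.** Independence reduces the effective dimension of density estimation (Samarov and Tsybakov, 2004; Vandermeulen et al., 2024). Inserting univariate error bounds into (1) gives $n^{-2\beta/(2\beta+1)}$. Theorem 1 improves on this by a power of $n$ for every analytic mechanism.

**(3) Functions of independent variables.** This is the closest statistical work. Frees (1994) found that the density of a known function of several independent variables can be estimated at the parametric rate. Giné and Mason (2007) developed a general theory under regularity conditions. Schick and Wefelmeyer (2009, 2013) observed that critical points slow such estimators down, and analyzed sums of powers. Theorem 1 gives the exact minimax cost of arbitrary analytic degeneracies in our regression problem, and Theorem 2 treats the absence of smoothness.

**(4) Uniform laws on product spaces.** Holzman et al. (2026) characterize uniform estimation under product-like distributions by the linear VC dimension. In IC coordinates, the events determined by $X$ have infinite linear VC dimension, so their positive results do not apply here. Our upper bounds instead use bounded densities and the geometry of $f$.

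### 5.2 Origins of the proof ideas

Resonance as an obstruction to weak continuity goes back to Joly, Métivier and Rauch (1995). For $D=2$ and curved transversal three-webs, Lemma 5 is essentially the smoothing inequality of Christ (2020). Hsu and Lin (2024) prove a related characterization for corner-type averages. We prove the version needed here, following Christ's strategy of passing through phase space to a sublevel set. We also use the averaging idea of Gérard (1991) and the box-counting argument of Erdős (1964).

Step 2 is a minimum distance estimator in the manner of Yatracos (1985). Its analysis parallels the matrix-concentration proof that random Cayley graphs expand (Landau and Russell, 2004). Step 3 is a classical one-step correction. The rate lower bound uses the van Trees method (Gill and Levit, 1995). Real log canonical thresholds appear in singular learning theory (Watanabe, 2009) and in the study of faithfulness (Lin et al., 2014).

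### 5.3 Scope of the assumptions

Resonance and $(\alpha,m)$ are unchanged when the ICs are permuted or reparametrized by analytic diffeomorphisms. They therefore do not depend on this ambiguity of nonlinear ICA. A learner who knows $f$ can simulate any fixed source domains, so our lower bounds also hold with unlimited source data.

The box in the loss excludes tail effects. When $f(\mathcal S)\ne\mathcal Z$, the target is $\mathbb E[Y\mid X=x,\ Y\in[0,1]]$. Our constants are not uniform in $f$ or $D$. The learner uses $\beta$ and $B$, and we make no claim of computational efficiency.

## 6 Worked Example

Let the label have one child, whose dependence on the label is modulated by the other features:
$$Y=S_D,\qquad W=(S_2,\dots,S_{D-1}),\qquad X=(2S_1-Y\,b(W),\ W).$$
Here $b\not\equiv0$ is analytic and $0\le b\le1$. Then $\sigma_1=(x_1+yb(w))/2$ and $A=\{1,D\}$.

Equation (3) reads $\phi_1'(s_1)b(w)/2+\phi_D'(s_D)=0$, so $f$ is resonant exactly when $b$ is constant. Also $\rho(h)\asymp\int\min\{1,h/b(w)\}\,dw$. For $D=3$, the theorems give the following rates.

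| $b(w)$ | $(\alpha,m)$ | $\beta>0$ (exact order) | $\beta=0$ (up to logarithms) |
|---|---|---|---|
| $1$ | $(1,1)$ | $1/n$ | not learnable |
| $1-\epsilon w$, with $0<\epsilon<1$ | $(1,1)$ | $1/n$ | $1/n$ |
| $w$ | $(1,2)$ | $(\log n)/n$ | $1/n$ |
| $w^2$ | $(1/2,1)$ | $n^{-(4\beta+1)/(4\beta+2)}$ | $n^{-1/2}$ |

The first two rows show that an arbitrarily weak interaction can make an unlearnable problem nearly parametric. For $D\ge3$, taking $b$ to be the $r$-th power of the average coordinate gives $\alpha=\min\{1,(D-2)/r\}$. Thus every rational number in $(0,1]$ is a collision exponent.

## 7 Conclusion

Two invariants describe what an exactly transferred analytic mechanism is worth for regression. Its collision function gives the minimax rate, and resonance decides whether any smoothness is needed. The factor $(\log n)^\alpha$ in Theorem 2 is the one remaining gap in the rates.

## Appendix A. Preliminary: Three Known Results

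**Fact 1 (Sublevel volumes;** Watanabe, 2009, §7.1; Lin et al., 2014, §3**).** Let $\Phi\not\equiv0$ be real analytic near a compact cube, with a zero in its interior. Then the volume of $\{|\Phi|\le h\}$ in the cube is asymptotic to $Ch^a(\log(1/h))^{b-1}$ as $h\to0$, for some $C>0$, rational $a>0$ and integer $b\ge1$.

Slightly enlarging the cube shows that the volume is $O(h^a)$ for some $a>0$ even if there is no interior zero.

**Fact 2 (Gabrielov's uniform finiteness;** Bierstone and Milman, 1988, §3**).** If $\Phi$ is real analytic near $\mathcal Z$, then the number of connected components of $\{y\in[0,1]:\Phi(x,y)=0\}$ is bounded uniformly in $x\in\mathcal X$.

Apply this to $\partial_y\sigma_d$ and $\partial_y^2\sigma_d$. We obtain an integer $k$ with the following property. For all $x$ and $d$, the interval $[0,1]$ is a union of at most $k$ closed intervals on which both $\sigma_d(x,\cdot)$ and $|\partial_y\sigma_d(x,\cdot)|$ are monotone. We call these intervals *pieces*.

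**Fact 3 (Matrix Bernstein inequality;** Tropp, 2012, Theorem 1.6**).** Let $W_i$ be independent centered $p\times p$ matrices with $\|W_i\|_{\rm op}\le L$. Suppose that $\sum\mathbb EW_iW_i^\top$ and $\sum\mathbb EW_i^\top W_i$ have norm at most $V$. Then
$$\mathbb P\Big(\big\|\textstyle\sum W_i\big\|_{\rm op}\ge t\Big)\le2p\exp\Big(-\frac{t^2}{2V+2Lt/3}\Big).$$
Integrating gives $\mathbb E\|\sum W_i\|_{\rm op}^2\lesssim V\log(2p)+L^2\log^2(2p)$.

## Appendix B. Details and Proofs of the Upper Bounds

Write $\Delta_d=q_d-\hat q_d$ and $\varepsilon^2=h^{2\beta}+\log n/(nh)$. Our choices ensure $h\ge(\log n)/n$ and $\log N\lesssim\log n$.

### B.1 Theorem statement

**Theorem 3 (Excess risk bound).** *Suppose that $\beta>0$ or that $f$ is not resonant. Uniformly in $q\in\mathcal Q_\beta$,*
$$\mathbb E\|\hat g-g_q\|^2\lesssim\Big(h^{2\beta}+\frac1{nh}+\varepsilon^4\Big)\rho(h).$$

For $\beta>0$ we have $1/(nh)\lesssim h^{2\beta}$ and $\varepsilon^4\lesssim h^{4\beta}\log^2n\lesssim h^{2\beta}$. For $\beta=0$ the bracket is bounded. By (1) and (2), Theorem 3 therefore gives the upper bounds of Theorems 1 and 2. It rests on three lemmas.

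**Lemma 1 (First-order error).** *For $d\in A$ and any fixed $G$ with $|G|\le1$,*
$$\mathbb E\big\|T^{\rm s}_{j,d}(\hat\mu_d-q_d,G)+T^{\rm f}_{j,d}(\tilde q_d-q_d,G)\big\|^2\lesssim\Big(h^{2\beta}+\frac1{nh}\Big)\rho(h).$$

**Lemma 2 (Calibration error).** *For $d\in A$,*
$$\mathbb E\|\Delta_d\|_\infty^2\lesssim\varepsilon^2,\qquad\mathbb E\sup_{G\in\mathcal H,\ |G|\le1}\|\Pi T_j(\Delta_d\otimes G)\|^2\lesssim\varepsilon^2\rho(h).$$

**Lemma 3 (Discretization error).** *Suppose that $\beta>0$ or that $f$ is not resonant. There is $\gamma>0$ such that, for all $N$, all $u\in\mathcal Q_\beta$ and all $d\in A$,*
$$\|T_ju_A-\Pi T_j(u_d\otimes\Pi u_{A\setminus d})\|\lesssim N^{-\gamma}.$$

*Proof of Theorem 3.* We have $T_0q_A\gtrsim1$. Considering separately the points where $\hat T_0\ge T_0q_A/2$ and those where this fails gives
$$|\hat g-g_q|\lesssim|\hat T_0-T_0q_A|+|\hat T_1-T_1q_A| .$$
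Telescope $q_A-\hat q_A$ and use (4) and (6). This yields
$$\hat T_j-T_jq_A=\sum_{d\in A}\Big(T^{\rm s}_{j,d}(\hat\mu_d-q_d,\hat q_{A\setminus d})+T^{\rm f}_{j,d}(\tilde q_d-q_d,\hat q_{A\setminus d})\Big)+\sum_{d\in A}T_j(\Delta_d\otimes G_d),$$
where $G_d=\hat q_{A\setminus d}-\prod_{e<d}q_e\prod_{e>d}\hat q_e$ and the products run over $A$.

The triple $(\hat\mu_d,\tilde q_d,\hat q_d)$ depends only on the $d$-th coordinates of the sample, so these triples are independent. Lemma 1, applied conditionally on $\hat q_{A\setminus d}$, bounds the first sum.

For the second sum, $\Delta_d\otimes G_d$ is a signed sum of four products covered by Lemma 3. Hence
$$\|T_j(\Delta_d\otimes G_d)\|\le\|G_d\|_\infty\sup_{G\in\mathcal H,\ |G|\le1}\|\Pi T_j(\Delta_d\otimes G)\|+O(N^{-\gamma}).$$
The two random factors are independent, and $\|G_d\|_\infty\lesssim\sum_{e<d}\|\Delta_e\|_\infty$. By Lemma 2, the second moment is $O(\varepsilon^4\rho(h)+N^{-2\gamma})$. Finally, $N^{-2\gamma}\le1/n\lesssim\rho(h)/(nh)$. ∎

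### B.2 Steep and flat parts

Fix $d\in A$ and $j\in\{0,1\}$. Write $s=(t,a)$ with $t=s_d$ and $a=s_{-d}$. Let $\kappa(s)=1/|v_d(s)|$ if $f(s)\in\Gamma_d$, and let $\kappa(s)=0$ otherwise.

**Lemma 4.**

- *(a) $\int_{\mathcal X}|\{y\in[0,1]:(x,y)\notin\Gamma_d\}|^2dx\le k\rho(h)$.*
- *(b) $\kappa\le1/h$ and $\int_{\mathcal S}\kappa\lesssim\rho(h)/h$.*
- *(c) $\|M_tG\|^2\lesssim\int\kappa(t,a)G(a)^2da$, and $\int_0^1\|M_t^*\Psi\|^2dt\lesssim\|\Psi\|^2$.*

*Proof.* (a) Fix $x$ and a piece $P$. Let $y_P$ be an endpoint of $P$ at which $|\partial_y\sigma_d|$ is smallest. Suppose that $y\in P$ satisfies $|\sigma_d(x,y)-\sigma_d(x,y_P)|\ge h$. Then some $y'$ between $y$ and $y_P$ satisfies
$$h=|\sigma_d(x,y)-\sigma_d(x,y')|\le|\partial_y\sigma_d(x,y)|\,|y-y'|\le|\partial_y\sigma_d(x,y)|\,\omega_d(x,y),$$
so $(x,y)\in\Gamma_d$.

It follows that the values of $\sigma_d$ at any two non-steep points of $P$ differ by at most $h$. The squared length of the non-steep part of $P$ is therefore at most the area of the colliding pairs in $P\times P$. Apply Cauchy–Schwarz over the pieces and integrate in $x$.

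(b) On $\Gamma_d$ we have $1/|\partial_y\sigma_d|\le\omega_d/h\le1/h$. Moreover $\int_{\mathcal Z}\omega_d=\rho_d(h)$ and $J$ is bounded.

(c) By Cramer's rule, the map sending $a$ to the $x$-part of $f(t,a)$ has absolute Jacobian determinant $|\partial_y\sigma_d|/J$. For $\Phi$ vanishing off $\Gamma_d$, the area formula gives
$$\int\Phi(f(t,a))\,da=\int_{\mathcal X}\ \sum_{\substack{y:\ (x,y)\in\Gamma_d\\ \sigma_d(x,y)=t}}\frac{J\,\Phi}{|\partial_y\sigma_d|}\,dx. \tag{7}$$
The sum has at most one term from each piece. Cauchy–Schwarz and (7) give the first bound.

Formula (7) also shows that $M_t^*\Psi(a)$ is the value of $\mathbf 1_{\Gamma_d}y^j\Psi(x)$ at $(x,y)=f(t,a)$. Hence $\int\|M_t^*\Psi\|^2dt\le\int_{\mathcal Z}J\Psi^2\lesssim\|\Psi\|^2$. ∎

### B.3 Proofs of the first-order and calibration bounds

The projection estimator satisfies the standard bounds
$$\sup_t\mathbb E(\tilde q_d(t)-q_d(t))^2\lesssim h^{2\beta}+\frac1{nh},\qquad\mathbb E\|\tilde q_d-q_d\|_\infty^2\lesssim\varepsilon^2. \tag{8}$$
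Indeed, its bias is $O(h^\beta)$ by Taylor approximation on each bin. The orthonormal Legendre functions on the bins are $O(h^{-1/2})$ and have variance at most $B$, and at most $l+1$ of them are nonzero at any point. This gives the first bound. The scalar Bernstein inequality and a union bound over the $(l+1)/h$ coefficients give the second.

*Proof of Lemma 1.* The steep term is an average of $n$ centered i.i.d. elements of $L^2$. Its second moment is at most $(B/n)\int\|M_tG\|^2dt$, which is $O(\rho(h)/(nh))$ by Lemma 4(b,c). For the flat term, apply Minkowski's inequality at each $x$, followed by (8) and Lemma 4(a). ∎

*Proof of Lemma 2.* Give $\mathcal H$ the weighted norm
$$\|G\|_\kappa^2=\int\Big(1+\int_0^1\kappa(t,a)\,dt\Big)G(a)^2da .$$
Regard $W_t=\Pi M_t$ as a map from $(\mathcal H,\|\cdot\|_\kappa)$ to $(\mathcal H,\|\cdot\|)$. In orthonormal bases it is a square matrix of size $N^{D-1}$. Since $\|\cdot\|_\kappa\ge\|\cdot\|$, duality gives $\|W_t^*\Psi\|_\kappa\le\|M_t^*\Psi\|$. Lemma 4 therefore yields
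$$\|W_t\|_{\rm op}^2\lesssim\frac1h,\qquad\Big\|\int W_t^*W_t\,q_d(t)\,dt\Big\|_{\rm op}\lesssim1,\qquad\Big\|\int W_tW_t^*\,q_d(t)\,dt\Big\|_{\rm op}\lesssim1 .$$
Centering at most doubles the uniform norm bound and does not increase the two second moments. By Fact 3,
$$\mathbb E\Big\|\int W_t\,(\hat\mu_d-q_d)(dt)\Big\|_{\rm op}^2\lesssim\frac{\log n}n+\frac{\log^2n}{n^2h}\lesssim\frac{\log n}n .$$
If $|G|\le1$, then $\|G\|_\kappa^2\le1+\int\kappa\lesssim\rho(h)/h$. Hence
$$\mathbb E\big([\hat\mu_d-q_d]_d^2\big)\lesssim\varepsilon^2\rho(h).$$

Together with (8), this shows that criterion (5) has second moment $O(\varepsilon^2)$ at $u=q_d$. The same is true at $u=\hat q_d$. Indeed, restricting to the dense sequence costs nothing when $\beta>0$, and it costs at most $B\le B\varepsilon$ when $\beta=0$, because $[\cdot]_d$ is continuous on $L^1$.

The triangle inequality now gives $\mathbb E\|\Delta_d\|_\infty^2\lesssim\varepsilon^2$ and $\mathbb E([\Delta_d]_d^2)\lesssim\varepsilon^2\rho(h)$. By (4) and Lemma 4(a), the supremum in the lemma is at most a constant times $[\Delta_d]_d^2+\rho(h)\|\Delta_d\|_\infty^2$. ∎

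### B.4 Proof of the discretization bound

Extend univariate densities by zero. Let $K$ be a real Schwartz kernel whose Fourier multiplier equals $1$ on $[-1,1]$. Let $P_\lambda$ be convolution with $\lambda K(\lambda\,\cdot)$.

**Lemma 5 (Smoothing).** *If $f$ is not resonant, there is $c>0$ such that, for all $\lambda\ge1$ and $u\in\mathcal Q_0$,*
$$\Big\|T_ju_A-T_j\prod_{d\in A}P_\lambda u_d\Big\|\lesssim\lambda^{-c}.$$

*Proof of Lemma 3.* Note that $\Pi u_{A\setminus d}$ is the product of the univariate bin averages $\bar u_e$. It suffices to bound
$$\|(I-\Pi)T_ju_A\|\qquad\text{and}\qquad\|T_ju_A-T_j(u_d\otimes\Pi u_{A\setminus d})\| .$$

If $\beta>0$, both are $O(N^{-\min(\beta,1)})$. This is because the $u_e$ and $T_ju_A$ are Hölder continuous of order $\min(\beta,1)$.

If $\beta=0$, apply $P_\lambda$ to all factors. By Lemma 5, this costs $O(\lambda^{-c})$. The function $T_j\prod P_\lambda u_e$ is $O(\lambda)$-Lipschitz. Also $\|P_\lambda(u_e-\bar u_e)\|_\infty\lesssim\lambda/N$, since $u_e-\bar u_e$ has mean zero on each bin and the kernel has total variation $O(\lambda)$. Both quantities are thus $O(\lambda^{-c}+\lambda/N)$. Take $\lambda=\sqrt N$. ∎

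*Proof of Lemma 5.* The operator $T_j$ is bounded from $L^2(\mathcal S)$ to $L^2(\mathcal X)$, and $\prod P_\lambda u_d\to u_A$ in $L^2(\mathcal S)$. Telescope over the scales $2^i\lambda$ and over the factors. It then suffices to prove $\|T_jF\|\lesssim\lambda^{-c}$ for large $\lambda$ and $F(s)=\prod_{d\in[D]}w_d(s_d)$, where

- $|w_d|\lesssim1$ and $|w_d'|\lesssim\lambda$ for all $d$, and
- for some $e\in A$, the Fourier transform of $w_e$ vanishes on $(-\lambda,\lambda)$.

Put $\tau=\lambda^{-3/4}$ and $r=\lambda^{-1/2}$.

*Averaging along tangents.* For $p\in\mathbb R^D$, define $\mathcal A_pF(s)=\int_0^1F(s+\tau tp)\,dt$. Shift $y$ by $\tau t$ in the integral defining $T_jF$. Then use $\sigma(x,y+\tau t)=s+\tau tv(s)+O(\tau^2)$, where $s=\sigma(x,y)$. The errors, including those at the endpoints, are $O(\tau+\lambda\tau^2)$. Averaging over $t\in[0,1]$ gives
$$\|T_jF\|^2\lesssim\int_{\mathcal S}|\mathcal A_{v(s)}F(s)|^2ds+\lambda^{-1}.$$

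*Freezing the direction.* Choose a closed interval $I$ containing $[0,1]$ in its interior, such that $v$ is analytic near $I^D$. Fix a smooth $\chi$ supported in $[-1,1]$ with $\int\chi^2=1$. Put
$$\chi_b(t)=r^{-1/2}\chi((t-b)/r),\qquad\Xi_a(s)=\prod_d\chi_{a_d}(s_d).$$
For large $\lambda$ and $s\in\mathcal S$, we have $\int_{I^D}\Xi_a(s)^2da=1$. The derivative bounds on $F$ and $\Xi_a$ give
$$\big|\Xi_a(s)\mathcal A_{v(s)}F(s)-\mathcal A_{v(a)}(\Xi_aF)(s)\big|\lesssim r^{-D/2}\Big(\lambda\tau r+\frac\tau r\Big)\mathbf 1\{|s-a|\le Cr\}.$$
Consequently
$$\|T_jF\|^2\lesssim\int_{I^D}\|\mathcal A_{v(a)}(\Xi_aF)\|_{L^2(\mathbb R^D)}^2\,da+\lambda^{-1/2}. \tag{9}$$

*Passing to phase space.* Using the unitary Fourier transform, define measures on $I\times\mathbb R$ by
$$\pi_d(db,d\xi)=|\widehat{\chi_bw_d}(\xi)|^2\,db\,d\xi .$$
By Plancherel's theorem, the $b$-marginal of $\pi_d$ has a bounded density. Since $\Xi_aF$ is a product, the integral in (9) is at most
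$$\int\min\Big\{1,\frac4{\tau^2|v(a)\cdot\xi|^2}\Big\}\,d\pi,\qquad\pi=\pi_1\otimes\dots\otimes\pi_D .$$

Only the part of $\chi_b$ with frequencies above $\lambda/2$ contributes to $\widehat{\chi_bw_e}$ on $(-\lambda/2,\lambda/2)$. That part has $L^2$ norm $O(1/(r\lambda))$. Since $w_e$ is bounded, $\pi_e\{|\xi|<\lambda/2\}\lesssim\lambda^{-1}$. We conclude that
$$\|T_jF\|^2\lesssim\lambda^{-1/4}+\pi(\Omega),\qquad\Omega=\{(a,\xi):|v(a)\cdot\xi|\le\lambda^{7/8},\ |\xi_e|\ge\lambda/2\}.$$

*Recombining.* Consider arrays $(t_{d,i},\xi_{d,i})_{d\in[D],\,0\le i\le D}$ under the measure $\bigotimes_d\pi_d^{\otimes(D+1)}$. Let $\Omega^*$ be the set of arrays all of whose $(D+1)^D$ recombinations lie in $\Omega$. The $\pi_d$ have bounded mass. Applying Hölder's inequality once in each coordinate therefore shows that $\Omega^*$ has measure at least a constant times $\pi(\Omega)^{(D+1)^D}$.

On $\Omega^*$, the vector $\xi=(\xi_{d,i})_{d\in A,\,i}$ satisfies $|H(\mathbf t)\xi|\lesssim\lambda^{7/8}$ and $|\xi|\ge\lambda/2$. Hence $\det(H^\top H)(\mathbf t)\lesssim\lambda^{-1/4}$. This determinant is analytic, and it is not identically zero by Proposition 1. The $\mathbf t$-marginal has a bounded density, so Fact 1 bounds the measure of $\Omega^*$ by a negative power of $\lambda$. Thus $\pi(\Omega)$ is also bounded by a negative power of $\lambda$. ∎

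## Appendix C. Details and Proofs of the Lower Bounds

Both lower bounds perturb the IC densities on part of a curve. Such a perturbation could leave the conditional mean unchanged, for example by symmetry. The next lemma rules this out by a choice of base density.

### C.1 Choice of base densities

**Lemma 6 (Separation).** *For each $\eta\in(0,1)$ there are $c_1>0$ and a finite set $\mathcal P\subset\mathcal Q_\beta$ with the following properties.*

- *The factors of each $p\in\mathcal P$ are smooth and satisfy the inequalities defining $\mathcal U_\beta$ strictly.*
- *Let $x\in\mathcal X$, and let $\mu$ be a finite positive measure on $[0,1]$ that vanishes on an open subinterval of length $\eta$. Then some $p\in\mathcal P$ satisfies*
$$\Big|\int(y-g_p(x))\,p(\sigma(x,y))\,\mu(dy)\Big|\ge c_1\,\mu([0,1]).$$

*Proof.* Normalize $\mu$ to be a probability measure. The admissible pairs $(x,\mu)$ form a compact set, with the weak topology on measures. For smooth $p$, the integral is continuous in $(x,\mu)$. By compactness, it suffices to find for each pair one admissible $p$ that makes the integral nonzero.

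The curve $\zeta(y)=\sigma(x,y)$ is injective. Let $y_0$ be the midpoint of the interval on which $\mu$ vanishes. Choose $y_1\in\operatorname{supp}\mu$ minimizing $|\zeta(y_1)-\zeta(y_0)|$, and put
$$z=(1-\delta)\zeta(y_0)+\delta\zeta(y_1),\qquad0<\delta<1.$$
Then $\zeta(y_1)$ is the unique point of $\zeta(\operatorname{supp}\mu)$ nearest to $z$. For small $\delta$, every minimizer of $|\zeta(y)-z|$ over all of $[0,1]$ is within $\eta/4$ of $y_0$.

Consider the product densities $p_t(s)\propto e^{-t|s-z|^2}$ on $\mathcal S$. The function
$$t\longmapsto\frac{\int y\,p_t(\zeta(y))\,\mu(dy)}{\int p_t(\zeta(y))\,\mu(dy)}-g_{p_t}(x)$$
is real analytic on $\mathbb R$. As $t\to\infty$, its first term tends to $y_1$, while all limit points of $g_{p_t}(x)$ are within $\eta/4$ of $y_0$. Since $|y_1-y_0|\ge\eta/2$, the function is not identically zero.

It is therefore nonzero at arbitrarily small $t>0$. For such $t$, the factors of $p_t$ are close to $1$ in $C^\beta$, so $p_t$ is admissible. ∎

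### C.2 Proof of the rate lower bound

We show that $\mathfrak M_n(f,\beta)\gtrsim h^{2\beta}\rho(h)$ for every $f$ and every $\beta\ge0$, where now $h=n^{-1/(2\beta+1)}$. This gives the lower bounds in Theorem 1 and Theorem 2(2).

*Geometry.* Choose $d\in A$ with $\rho_d\asymp\rho$. By Fact 1, there is a constant $L>2$ such that $\rho_d(Lh)\ge8\rho_d(2h)$ for small $h$. Fix a smooth $\psi\ge0$ supported in $[-1,1]$ whose integer translates sum to $1$. For $0\le i\le\lceil1/h\rceil$, put
$$\psi_i(t)=\psi(t/h-i),\qquad b_i(x)=\int_0^1\psi_i(\sigma_d(x,y))\,dy,$$
$$E_i(x)=\{y\in[0,1]:|\sigma_d(x,y)-ih|\le h\}.$$

Let $\mathcal X'$ be the set of $x$ such that $|E_i(x)|\le1/2$ for all $i$. For $x\notin\mathcal X'$, the pairs $(y,y')$ that collide within $2h$ have area at least $1/4$. Thus $|\mathcal X\setminus\mathcal X'|\le4\rho_d(2h)\le\rho_d(Lh)/2$. At least half of $\rho_d(Lh)$ therefore comes from $\mathcal X'$, and
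$$\rho(h)\lesssim\int_{\mathcal X'}\sum_{|i-i'|\le L+2}b_ib_{i'}\lesssim\int_{\mathcal X'}\sum_ib_i^2. \tag{10}$$

Each $E_i(x)$ is a union of at most $k$ intervals. For $x\in\mathcal X'$, it therefore misses an open interval of length $\eta=1/(2k+2)$. Take $\mathcal P$ from Lemma 6 for this $\eta$.

*Perturbations.* For $p\in\mathcal P$ and $\theta_i\in[-1,1]$, let
$$\tilde p_\theta(s)=p(s)\Big(1+\delta\sum_i\theta_i\psi_i(s_d)\Big),\qquad\delta=c_2h^\beta .$$
For a small constant $c_2$, the normalized density $p_\theta$ lies in $\mathcal Q_\beta$. Its Bayes predictor $g_\theta$ satisfies $\|g_\theta-g_p\|_\infty\lesssim c_2$, and
$$\partial_{\theta_i}g_\theta(x)=\frac{\delta}{T_0\tilde p_\theta(x)}\int_0^1(y-g_\theta(x))\,p(\sigma)\,J\,\psi_i(\sigma_d)\,dy .$$
Apply Lemma 6 to $\mu=J\psi_i(\sigma_d)\,dy$, and take $c_2$ small compared with $c_1$. For every $x\in\mathcal X'$ and every $i$, there is then a $p\in\mathcal P$ for which this derivative has the same sign for all $\theta$ and satisfies
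$$|\partial_{\theta_i}g_\theta(x)|\gtrsim\delta\,b_i(x). \tag{11}$$

*The van Trees argument.* Fix $p$ and a learner, which we may assume takes values in $[0,1]$. Give $\theta$ the prior density $\prod_i\cos^2(\pi\theta_i/2)$. Let $\Sigma_i$ be the $\theta_i$-derivative of the logarithm of the joint density of $\theta$ and the sample. Integration by parts gives
$$\mathbb E[(\hat g(x)-g_\theta(x))\Sigma_i]=\mathbb E\,\partial_{\theta_i}g_\theta(x).$$
The $\psi_i$ have bounded overlap and supports of length at most $2h$. Hence, for every real vector $a$,
$$\mathbb E\Big(\sum_ia_i\Sigma_i\Big)^2=\pi^2|a|^2+n\,\mathbb E\operatorname{Var}_{p_\theta}\Big(\sum_ia_i\partial_{\theta_i}\log\tilde p_\theta\Big)\lesssim(1+n\delta^2h)|a|^2\lesssim|a|^2 .$$
Cauchy–Schwarz with $a_i=\mathbb E\,\partial_{\theta_i}g_\theta(x)$ yields
$$\mathbb E(\hat g(x)-g_\theta(x))^2\gtrsim\sum_i\big(\mathbb E\,\partial_{\theta_i}g_\theta(x)\big)^2 .$$
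Sum over the finite set $\mathcal P$ and integrate over $\mathcal X'$. By (1), (10) and (11), we obtain $\mathfrak M_n(f,\beta)\gtrsim\delta^2\rho(h)$. ∎

### C.3 Proof of impossibility under resonance

We construct densities that converge weakly while their Bayes predictors stay away from the predictor of the limit.

*Localizing the resonance.* By Proposition 1, equation (3) has a nonconstant solution on a box $U\subset\sigma(\operatorname{int}\mathcal Z)$. Let $A'$ index the nonconstant $\phi_d$. Shrink $U$ so that $\phi_d'$ and $v_d$ have no zeros there for $d\in A'$.

By analyticity in the remaining coordinates, (3) holds on the whole slab $\{s\in\mathcal S:s_d\in U_d\text{ for }d\in A'\}$. Within this slab, $\phi=\sum_{d\in A'}\phi_d$ is locally constant along each curve $\sigma(x,\cdot)$.

Fix $s^0=\sigma(x^0,y^0)\in U$ and $e\in A'$. Choose $y^1\in(0,1)$ with $\sigma_e(x^0,y^1)\ne s_e^0$. For $d\in A'$, choose a smooth $\chi_d\ge0$ compactly supported in $U_d$ with $\chi_d(s_d^0)>0$. Arrange also that $\sigma_e(x^0,y^1)\notin\operatorname{supp}\chi_e$, and put $\chi=\prod_{d\in A'}\chi_d$.

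For all $x$ near $x^0$, the function $\chi(\sigma(x,\cdot))$ is not identically zero and vanishes on a fixed interval. Let $\eta$ be the length of that interval, and take $\mathcal P$ from Lemma 6.

*An oscillation that does not average out.* For $p\in\mathcal P$, define
$$I_{p,\lambda}(x)=\int_0^1(y-g_p(x))\,J\,\big(p\chi e^{\mathrm i\lambda\phi}\big)(\sigma(x,y))\,dy .$$
On the compact support of $\chi(\sigma(x,\cdot))$, the phase is locally constant. It thus takes finitely many distinct values $\varphi_\nu$, and $I_{p,\lambda}(x)=\sum_\nu a_{p,\nu}e^{\mathrm i\lambda\varphi_\nu}$.

For $x$ near $x^0$, apply Lemma 6 to one of the nonzero measures $J\,(\chi\mathbf 1\{\phi=\varphi_\nu\})(\sigma)\,dy$. It shows that some $a_{p,\nu}$ is nonzero. Therefore
$$\lim_{\Lambda\to\infty}\frac1\Lambda\int_0^\Lambda\sum_{p\in\mathcal P}|I_{p,\lambda}(x)|^2d\lambda=\sum_{p,\nu}|a_{p,\nu}|^2>0 .$$
Integrating in $x$ and using dominated convergence, we find $p\in\mathcal P$ with $\limsup_{\lambda\to\infty}\|I_{p,\lambda}\|>0$.

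*Passing to densities.* For $\theta\in\{0,\pi/2,\pi,3\pi/2\}^{A'}$, put
$$\tilde p_{\lambda,\theta}=p\prod_{d\in A'}\big(1+\epsilon\chi_d\cos(\lambda\phi_d+\theta_d)\big).$$
For a small fixed $\epsilon>0$, the normalized densities $p_{\lambda,\theta}$ all lie in $\mathcal Q_0$. The average over $\theta$ of $e^{-\mathrm i\sum\theta_d}\tilde p_{\lambda,\theta}$ equals $(\epsilon/2)^{|A'|}p\chi e^{\mathrm i\lambda\phi}$. Also
$$T_1\tilde p_{\lambda,\theta}-g_p\,T_0\tilde p_{\lambda,\theta}=(g_{p_{\lambda,\theta}}-g_p)\,T_0\tilde p_{\lambda,\theta}.$$
Hence $\|I_{p,\lambda}\|\lesssim\max_\theta\|g_{p_{\lambda,\theta}}-g_p\|$. There are thus $c_3>0$, a fixed $\theta$ and $\lambda_i\to\infty$ such that $q^i=p_{\lambda_i,\theta}$ satisfies $\|g_{q^i}-g_p\|\ge c_3$.

*Indistinguishability.* Since $\phi_d'\ne0$, the Riemann–Lebesgue lemma shows that each factor of $q^i$ converges weakly in $L^2$ to the corresponding factor of $p$. Fix $n$. The sample densities $(q^i)^{\otimes n}$ are uniformly bounded and converge against products of univariate test functions. They therefore converge weakly in $L^2$ to $p^{\otimes n}$.

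For any learner, let $E=\{\|\hat g-g_p\|\ge c_3/2\}$. Weak convergence gives $\mathbb P_{q^i}(E)\to\mathbb P_p(E)$. Either $\mathbb P_p(E)\ge1/2$, or $\mathbb P_{q^i}(E^c)>1/2$ for large $i$. In both cases, some $q\in\mathcal Q_0$ has $\mathbb E\|\hat g-g_q\|^2\ge c_3^2/8$. Since $c_3$ does not depend on $n$, this proves Theorem 2(1). ∎

## Appendix D. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Clearly (iii) implies (i).

Assume (i). On a nonempty open set of arrays $\mathbf t$, the vector $\xi_{d,i}=\phi_d'(t_{d,i})$ is a nonzero element of $\ker H(\mathbf t)$. Analyticity gives (ii).

Assume (ii). Within the given open set, choose a box $U$ on which no $v_d$ with $d\in A$ vanishes. Fix $s^0\in U$, and let $s^0[d\to t]$ denote $s^0$ with coordinate $d$ replaced by $t$. For $c\in\mathbb R^A$, define
$$a_d^c(t)=-\sum_{e\in A\setminus d}c_e\,\frac{v_e}{v_d}(s^0[d\to t]),\qquad\Lambda_s(c)=\sum_{d\in A}v_d(s)\,a_d^c(s_d).$$
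The $\Lambda_s$ are linear functionals on a space of dimension at most $D$. Choose $s^1,\dots,s^D\in U$ so that $\Lambda_{s^1},\dots,\Lambda_{s^D}$ span all the $\Lambda_s$ with $s\in U$.

Put $t_{d,i}=s_d^i$. Take a nonzero $\xi\in\ker H(\mathbf t)$, and set $c_d=\xi_{d,0}$. The row with $i_d=i$ and all other indices zero gives $\xi_{d,i}=a_d^c(s_d^i)$. In particular, the $a_d^c$ are not all zero. The row $(i,\dots,i)$ then gives $\Lambda_{s^i}(c)=0$. Hence $\Lambda_s(c)=0$ throughout $U$, and primitives of the $a_d^c$ solve (3). ∎

*Proof of Corollary 1.* Sufficiently $C^1$-small analytic perturbations of a mechanism remain in the stated class. We exhibit two open dense conditions.

*Collisions.* Write $\sigma_d(x,y)-\sigma_d(x,y')=(y-y')Q_d(x,y,y')$, where $Q_d$ is analytic and symmetric in $y,y'$. Require that $Q_d$ and $\nabla Q_d$ have no common zero on $[0,1]^{D+1}$, for every $d\in[D]$. This condition is open, and it implies $A=[D]$.

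It is also dense. Replacing $\sigma$ by $\sigma+cy$ for a small $c\in\mathbb R^D$ replaces $Q_d$ by $Q_d+c_d$, and Sard's theorem applies.

By symmetry, $\nabla Q_d$ is orthogonal to $\nabla(y-y')$ on the diagonal. Near each of its zeros, $(y-y')Q_d$ is therefore one local coordinate or a product of two. Compactness gives $\rho(h)\lesssim h\log(1/h)$, so $\alpha=1$ and $m\le2$.

*Resonance.* Form $H$ with all $d\in[D]$, and require that it have full column rank at some $\mathbf t$. This condition is open.

For density, fix an array $\mathbf t$ with distinct entries in each coordinate. Then $\det(H^\top H)$ is a polynomial in the values of $v$ at $(D+1)^D$ distinct points. We claim that this polynomial is nonzero. Join column $(d,i)$ to the rows with $i_d=i$. Every column has $(D+1)^{D-1}\ge D$ neighbors and every row has $D$, so Hall's theorem assigns distinct rows to the columns. Setting $v$ equal to the $d$-th unit vector at the row assigned to $(d,i)$ gives full column rank.

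Hermite interpolation lets us make arbitrary small changes to $\mathrm Df$ at these points by adding a small polynomial to $f$. Since $v$ is the last column of $(\mathrm Df)^{-1}$, its values then range over a neighborhood of the original ones. The rank condition is therefore dense.

On the intersection of the two open dense sets, $f$ is not resonant, $\alpha=1$ and $m\le2$. Theorems 1 and 2 give the claim. ∎
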